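# A Parity Criterion for Superlinear Convergence of Row-wise Iterated Projections Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncated iterated projections give sparse and symmetric updates that converge superlinearly when the whole secant equation is used at every iteration. We ask what happens when each iteration uses only a prescribed set of its rows, possibly one row or none. Near a minimizer with a positive definite and Hölder continuous Hessian, a periodic schedule of rows gives Q-superlinear convergence if the even iterations alone, or the odd iterations alone, reach every row. This condition is also necessary when the inverse Hessian has no zero entry. Thus correcting one row per iteration in cyclic order is superlinear in odd dimension, can be only linear in even dimension, and is repaired there by one idle iteration per sweep. For each even dimension $n\ge4$ we give a pattern and a truncated update that fail on an open set of quadratic problems and starting values. Near such a minimizer, full updates on any infinite set of iterations also suffice for Q-superlinear convergence. For exact steps and bounded gaps in the schedule we give explicit rates.

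**Keywords:** Sparse and symmetric secant methods, iterated projections, superlinear convergence

**Running Title:** Row-wise Iterated Projections

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a sparse and symmetric Jacobian, and suppose that we seek a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$
The main example is the gradient of a function to be minimized. We write $g_k=F(x_k)$ and $J=F'(x^*)$, and $|\cdot|$ denotes the Euclidean norm. An inexact quasi-Newton method has the form

> Given $x_0$ and $B_0$
>
> FOR $k=0$ STEP 1 UNTIL Convergence DO
>
> - Find $s_k$ such that $r_k=B_ks_k+g_k$ satisfies $|r_k|\le\eta_k|g_k|$  (1.2)
> - Set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$
> - Compute $B_{k+1}$.

The convergence is *superlinear* if $|x_{k+1}-x^*|/|x_k-x^*|\to0$.

Let $K$ be a symmetric set of index pairs that contains the diagonal, and let $\mathcal C$ be the space of symmetric matrices that vanish outside $K$. The update of Marwil [11] and Toint [15] is the matrix in $\mathcal C$ nearest to $B_k$ that satisfies the secant equation $B_{k+1}s_k=y_k$. Computing it requires the solution of a linear system. It is also the limit of iterated projections [5], and Steihaug [14] proved that one projection per iteration is enough for local and superlinear convergence.

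That one projection still uses all $n$ rows of the secant equation, and it may change every nonzero of $B_k$. We truncate in this second direction. A *schedule* is a sequence of sets $I_k\subset\{1,\dots,n\}$, and iteration $k$ uses only the rows in $I_k$. With
$$\mathcal Q_I(y,s)=\{B\in\mathbb R^{n\times n}:(Bs)_i=y_i\ \text{ for } i\in I\},$$
the update is
$$B_{k+1}=\big(P_{\mathcal C}\,P_{\mathcal A\cap\mathcal Q_{I_k}(y_k,s_k)}\big)^{m_k}B_k,\qquad m_k\ge1. \tag{1.3}$$
Here $P$ denotes projection in the Frobenius norm, and $\mathcal A$ is a subspace that contains $\mathcal C$.

When all rows are used, the three methods of [14] correspond to taking for $\mathcal A$ the sparse matrices [11], the symmetric matrices [12], or all matrices. The choice $\mathcal A=\mathcal C$ gives the least change update. If $I_k$ is empty then $B_{k+1}=B_k$, and we call iteration $k$ *idle*. Our question is this: **which schedules retain superlinear convergence?**

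It is natural to guess that visiting every row regularly is enough. This is false. Call a finite set $W$ of iterations a *cover* if its members all have the same parity and
$$\bigcup_{k\in W}I_k=\{1,\dots,n\}. \tag{1.4}$$
Under the smoothness assumptions of [14], with $J$ positive definite and $\eta_k\to0$, a periodic schedule is locally superlinearly convergent if it contains a cover. If $J^{-1}$ has no zero entry, the converse holds as well. In particular, the *cyclic sweep*
$$I_k=\{1+(k\bmod n)\} \tag{1.5}$$
succeeds for odd $n$ and can fail for even $n$.

In Section 2, we derive the properties of (1.3) that are needed. In Section 3, we study the ratios of successive norms in a perturbed symmetric linear iteration. In Section 4, we prove superlinear convergence for a class of schedules that also includes full updates at arbitrarily rare iterations. We then give rates and discuss earlier work. In Section 5, we prove the converse, and we show that the failure of (1.5) can occur on an open set.

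## 2. Least Change Updates on a Set of Rows

For a vector $v$, let $v_I$ be $v$ with the components outside $I$ replaced by zero. The first lemma is a row-wise form of [14, Lemma 2.2]. It also bounds the change in the matrix, uniformly in the number of projections.

**Lemma 2.1:** Let $s\ne0$, let $B,M\in\mathcal C$ with $Ms=y$, and let $B_+=(P_{\mathcal C}P_{\mathcal A\cap\mathcal Q_I(y,s)})^mB$ with $m\ge1$. Then there is $\Delta\ge0$ such that
$$\|B_+-M\|_F^2=\|B-M\|_F^2-\Delta^2,\qquad \|B_+-B\|_F\le\Delta,\qquad |(y-Bs)_I|\le\Delta|s|. \tag{2.1}$$

**Proof.** Let $E=B-M$ and $\mathcal V=\mathcal A\cap\mathcal Q_I(0,s)$. The restriction $R$ of $P_{\mathcal C}P_{\mathcal V}$ to $\mathcal C$ is self-adjoint with spectrum in $[0,1]$, and $B_+-M=R^mE$. The first relation therefore holds with $\Delta^2=\langle E-R^{2m}E,E\rangle$.

For $0\le\lambda\le1$ we have $(1-\lambda^m)^2\le1-\lambda^{2m}$, which gives the second relation. We also have $1-\lambda\le1-\lambda^{2m}$, so
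$$\Delta^2\ge\langle E-RE,E\rangle=\|E-P_{\mathcal V}E\|_F^2\ge|(Es)_I|^2/|s|^2 .$$
This is the third relation. ∎

**Lemma 2.2:** Let $B_0\in\mathcal C$, and let $\{B_k\}$ be given by (1.3). Suppose that $M_k\in\mathcal C$ and $M_ks_k=y_k$. Let $\Delta_k$ be given by Lemma 2.1, and let $\omega_k=\|M_k-J\|_F$. Then
$$\Big(\|B_k-J\|_F^2+\sum_{j<k}\Delta_j^2\Big)^{1/2}\le\|B_0-J\|_F+2\sum_{j<k}\omega_j. \tag{2.2}$$

**Proof.** Replacing $J$ by $M_k$ on the left of (2.2) changes that side by at most $\omega_k$, both at index $k$ and at index $k+1$. After this replacement the two expressions are equal by (2.1). The result follows by induction. ∎

For a single row no linear system is needed. Let $e_i$ be the $i$th unit vector, and let $\hat s$ be $s$ restricted to the pattern of row $i$. The least change update for $I=\{i\}$ is
$$B_+=B+\frac{(y-Bs)_i}{|\hat s|^2+s_i^2}\,\big(e_i\hat s^T+\hat s e_i^T\big),$$
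with $B_+=B$ if $\hat s=0$. The correction has rank at most two and touches one row and one column.

## 3. Symmetric Iteration Matrices

In this section, $z_0,z_1,\dots$ are nonzero vectors and $T_0,T_1,\dots$ are symmetric matrices with
$$|z_{k+1}-T_kz_k|\le\varepsilon_k|z_k|. \tag{3.1}$$
We put
$$\rho_k=\frac{|z_{k+1}|}{|z_k|},\qquad w_k=\frac{z_k}{|z_k|},\qquad \xi_k=\|T_{k+1}-T_k\|_2+\varepsilon_k+\varepsilon_{k+1}.$$

In the power method for a symmetric matrix the ratios $\rho_k$ increase, and they stall only when the directions have period two. The same two-step pattern is known for steepest descent [1, 6]. We need a version that allows perturbations.

**Lemma 3.1:** For every $k$,
$$\rho_k+\tfrac12\rho_{k+1}|w_{k+2}-w_k|^2\le\rho_{k+1}+\xi_k. \tag{3.2}$$

**Proof.** From (3.1) we have
$$\rho_k\le w_{k+1}^TT_kw_k+\varepsilon_k,\qquad \rho_{k+1}\,w_k^Tw_{k+2}\ge w_k^TT_{k+1}w_{k+1}-\varepsilon_{k+1}.$$
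By symmetry, $\rho_k\le\rho_{k+1}w_k^Tw_{k+2}+\xi_k$. Now use $w_k^Tw_{k+2}=1-\frac12|w_{k+2}-w_k|^2$. ∎

The next lemma shows how a cover is used. It bounds the present ratio by a fraction of a later ratio.

**Lemma 3.2:** Let $J$ be symmetric and positive definite, with smallest eigenvalue $\mu$ and condition number $\kappa$. Suppose that the iterations $t,\dots,t+L-1$ contain a cover, and that for these iterations
$$|(J^{1/2}z_{k+1})_{I_k}|\le\sqrt\mu\,\alpha_k|z_k|. \tag{3.3}$$
Then, with $\theta=4\kappa L/(4\kappa L+1)$,
$$\rho_t\le\theta\rho_{t+L}+\sum_{k=t}^{t+L-1}(\xi_k+2\alpha_k). \tag{3.4}$$

**Proof.** With sums over $t\le k<t+L$, put $a=\sum\alpha_k$ and $r=\rho_t-\sum\xi_k$. If $r\le2a$, then (3.4) holds, so assume $r>2a$. By (3.2), $\rho_k\ge r$ for $t\le k\le t+L$. Summing (3.2) then gives
$$\sum_{k=t}^{t+L-1}|w_{k+2}-w_k|^2\le\frac{2(\rho_{t+L}-r)}{r}. \tag{3.5}$$

Let $v_k=\mu^{-1/2}J^{1/2}w_k$. Then $|v_k|\ge1$ and $|v_{k+2}-v_k|\le\sqrt\kappa\,|w_{k+2}-w_k|$. By (3.3), $|(v_{k+1})_{I_k}|\le\alpha_k/r$.

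Let $W$ be the cover, with first member $t_0$ and last member $t_1$. Partition the rows into sets $I'_k\subset I_k$, $k\in W$, and let $S_j$ be the union of the $I'_k$ with $k>j$. The members of $W$ have the same parity, so
$$v_{t_0+1}=\sum_{k\in W}(v_{k+1})_{I'_k}-\sum_j(v_{j+2}-v_j)_{S_j},$$
where $j$ runs through $t_0+1,t_0+3,\dots,t_1-1$. There are at most $L/2$ such $j$. From (3.5) and the Cauchy–Schwarz inequality,
$$1\le\frac ar+\Big(\kappa L\,\frac{\rho_{t+L}-r}{r}\Big)^{1/2}.$$
Since $a/r<\frac12$, we obtain $r\le\theta\rho_{t+L}$, and (3.4) follows. ∎

Over a long run of idle iterations the errors in (3.2) may add up. The following estimate does not depend on the length of the run. Its proof uses the standard device of invariant cones.

**Lemma 3.3:** Let $T$ be a symmetric $n$ by $n$ matrix, and let $|z_{k+1}-Tz_k|\le\varepsilon|z_k|$ for $0\le k\le N$. Then
$$\rho_0\le\rho_N+4n\varepsilon. \tag{3.6}$$

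**Proof.** We may assume $\varepsilon>0$. Let $\lambda_0<\dots<\lambda_q$, $q\le n-1$, be the distinct absolute values of the eigenvalues of $T$. Let $\Pi_j$ be the spectral projector for the eigenvalues of absolute value at least $\lambda_j$, and put $u_j(k)=|\Pi_jw_k|^2$. Then
$$|Tw_k|^2=\lambda_0^2+\sum_{j=1}^q(\lambda_j^2-\lambda_{j-1}^2)\,u_j(k). \tag{3.7}$$

Fix $j\ge1$ and let $h=\lambda_j-\lambda_{j-1}$. Suppose that $u\in(0,1)$ satisfies $h\sqrt{u(1-u)}\ge\varepsilon$. The function
$$\phi(z)=\sqrt{1-u}\,|\Pi_jz|-\sqrt u\,|z-\Pi_jz|$$
is positively homogeneous and has Lipschitz constant one. It is nonnegative exactly when $|\Pi_jz|^2\ge u|z|^2$. If $u_j(k)\ge u$, then $\phi(Tw_k)\ge h\sqrt{u(1-u)}\ge\varepsilon$. Hence $\phi(z_{k+1})\ge0$, that is, $u_j(k+1)\ge u$.

If $2\varepsilon<h$, this applies to every $u\in[\nu,1-\nu]$, where $\nu=2\varepsilon^2/h^2$. It follows that $u_j(N)\ge u_j(0)-\nu$. If $2\varepsilon\ge h$, then $4\varepsilon^2/h^2\ge1$. In both cases
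$$u_j(0)-u_j(N)\le\min\{u_j(0),\,4\varepsilon^2/h^2\}\le\frac{2\varepsilon}{h}\sqrt{u_j(0)}.$$

Since $\lambda_j\sqrt{u_j(0)}\le|Tw_0|$, we get from (3.7)
$$|Tw_0|^2-|Tw_N|^2\le4(n-1)\varepsilon\,|Tw_0| .$$
Thus $|Tw_0|\le|Tw_N|+4(n-1)\varepsilon$. Finally, $\rho_k$ differs from $|Tw_k|$ by at most $\varepsilon$. ∎

## 4. Sparse and Symmetric Updates

We make the assumptions of [14].

1. $F$ is continuously differentiable in an open convex neighborhood $\Omega$ of $x^*$, and $F'(x)\in\mathcal C$ for $x\in\Omega$.
2. $\|F'(x)-J\|_F\le c_0|x-x^*|^p$ in $\Omega$, for some $c_0\ge0$ and $0<p\le1$.
3. $F(x^*)=0$ and $J$ is nonsingular.

We also assume that $g_k\ne0$ for all $k$, since otherwise the method stops. The matrix $M_k=\int_0^1F'(x_k+\tau s_k)\,d\tau$ belongs to $\mathcal C$ and satisfies $M_ks_k=y_k$. Moreover,
$$\omega_k=\|M_k-J\|_F\le c_0\max\{|x_k-x^*|,|x_{k+1}-x^*|\}^p. \tag{4.1}$$

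Local linear convergence does not depend on the schedule. We include the standard argument [2, 14] to fix the constants.

**Theorem 4.1:** Let $\eta_k\le\eta<1$, $\gamma=\|J^{-1}\|_2$, $\tau=(1+\eta)/2$ and $\delta=(1-\eta)/(24\gamma)$. There is $\epsilon>0$ with the following property. If $|x_0-x^*|\le\epsilon$, $B_0\in\mathcal C$ and $\|B_0-J\|_F\le\delta$, then for every schedule the method (1.2), (1.3) is well defined, $x_k\to x^*$, and $|g_{k+1}|\le\tau|g_k|$. Furthermore,
$$D:=\|B_0-J\|_F+2\sum_k\omega_k=\|B_0-J\|_F+O(|x_0-x^*|^p)$$
satisfies
$$\|B_k-J\|_F\le D\le2\delta,\qquad \sum_k\Delta_k^2\le D^2. \tag{4.2}$$

**Proof.** Take a ball about $x^*$ in $\Omega$ on which $\|F'(x)-J\|_F\le\delta$. In this ball $|x-x^*|\le2\gamma|F(x)|$.

Suppose that for $j\le k$ the point $x_j$ is in the ball, $|g_j|\le\tau^j|g_0|$, and $\|B_j-J\|_F\le2\delta$. Then $\|B_j^{-1}\|_2\le2\gamma$ and $|s_j|\le4\gamma|g_j|$. So $x_j$ and $x_{j+1}$ are within $6\gamma\tau^j|g_0|$ of $x^*$.

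For $\epsilon$ small, independently of $k$, it follows that $x_{k+1}$ is in the ball. By (4.1), $\sum_{j\le k}\omega_j$ is $O(|x_0-x^*|^p)$ and at most $\delta/2$. Lemma 2.2 then gives $\|B_{k+1}-J\|_F\le2\delta$. Finally,
$$|g_{k+1}|=|r_k+(M_k-B_k)s_k|\le(\eta+12\gamma\delta)|g_k|=\tau|g_k|.$$
This completes the induction, and (4.2) follows from (2.2). ∎

We call a schedule *admissible* if there is an $L$ such that, for every $k$, some $t\ge k$ has these two properties:

- the iterations $t,\dots,t+L-1$ contain a cover;
- at most $L$ of the iterations $k,\dots,t-1$ are not idle.

A schedule of period $N$ that contains a cover is admissible, because any $2N$ consecutive iterations then contain one. A schedule that uses all rows at infinitely many iterations and is idle at the others is admissible with $L=1$, however long the gaps are.

**Theorem 4.2:** Let the conditions of Theorem 4.1 hold. If $J$ is positive definite, the schedule is admissible, and $\eta_k\to0$, then $\{x_k\}$ converges superlinearly.

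**Proof.** Let $\mu$ and $\kappa$ be as in Lemma 3.2, and put
$$z_k=J^{-1/2}g_k,\qquad T_k=I-J^{1/2}B_k^{-1}J^{1/2}.$$
The matrices $T_k$ are symmetric. By (4.2), $\|B_k-J\|_2\le\mu/2$, so $\|I-T_k\|_2\le2$. From (1.2),
$$J^{1/2}s_k=(I-T_k)(J^{-1/2}r_k-z_k).$$
Since $g_{k+1}=g_k+M_ks_k$, we get
$$z_{k+1}=T_kz_k+(I-T_k)J^{-1/2}r_k+J^{-1/2}(M_k-J)s_k. \tag{4.3}$$

We have $|J^{-1/2}r_k|\le\sqrt\kappa\,\eta_k|z_k|$. As soon as $\sqrt\kappa\,\eta_k\le1$, we also have $|s_k|\le4\mu^{-1/2}|z_k|$. Next,
$$g_{k+1}=(y_k-B_ks_k)+r_k \tag{4.4}$$
and
$$T_{k+1}-T_k=(I-T_k)J^{-1/2}(B_{k+1}-B_k)J^{-1/2}(I-T_{k+1}).$$
Together with Lemma 2.1, these relations give (3.1) and (3.3) with
$$\varepsilon_k=2\sqrt\kappa\,\eta_k+\frac{4\omega_k}\mu,\qquad \alpha_k=\sqrt\kappa\,\eta_k+\frac{4\Delta_k}\mu,\qquad \|T_{k+1}-T_k\|_2\le\frac{4\Delta_k}\mu. \tag{4.5}$$
All three quantities tend to zero by (4.2). The ratios $\rho_k$ are bounded, because $|g_{k+1}|\le|g_k|$.

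Given $k$, choose $t$ as in the definition of an admissible schedule. For $k\le j\le t$,
$$\|T_j-T_k\|_2\le\frac{4L}{\mu}\sup_{i\ge k}\Delta_i .$$
Lemma 3.3, applied to the iterations $k,\dots,t$ with the fixed matrix $T_k$, gives $\rho_k\le\rho_t+o(1)$ as $k\to\infty$. Lemma 3.2 gives $\rho_t\le\theta\rho_{t+L}+o(1)$. Hence
$$\limsup\rho_k\le\theta\limsup\rho_k ,$$
and so $\rho_k\to0$. Since $|z_k|$ and $|x_k-x^*|$ are within constant factors of each other, the convergence is superlinear. ∎

The same inequalities give rates. The passage from a square sum to a product is the one used for the classical updates in [8, 13].

**Theorem 4.3:** Let the conditions of Theorem 4.1 hold, with $J$ positive definite and $\eta_k=0$. Let $z_k=J^{-1/2}g_k$ and $k\ge1$.

(a) If any $L$ consecutive iterations contain a cover, then
$$|z_k|\le\Big(\frac{80\,\kappa L^2D}{\mu\sqrt k}\Big)^k|z_0|.$$

(b) If every iteration uses all rows or none, and any $L$ consecutive iterations contain one that uses all rows, then
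$$|z_k|\le\Big(\frac{8D}{\mu}\sqrt{\frac Lk}\Big)^k|z_0|.$$

**Proof.** Let $\|\cdot\|$ be the $\ell^2$ norm of a sequence. The inequality of the arithmetic and geometric means gives $|z_k|\le(\|\rho\|/\sqrt k)^k|z_0|$. By (4.2) and (4.5), $\|\alpha\|\le4D/\mu$ and $\sum\varepsilon_k\le2D/\mu$.

(a) The sequence $b_k=\xi_k+2\alpha_k$ satisfies $\|b\|\le16D/\mu$. Since $\rho$ is bounded, iterating (3.4) gives
$$\rho_t\le\sum_{j\ge0}\theta^{\lfloor j/L\rfloor}b_{t+j}.$$
Hence $\|\rho\|\le L(4\kappa L+1)\|b\|\le80\kappa L^2D/\mu$.

(b) For an iteration $t$ that uses all rows, (3.3) gives $\rho_t\le\alpha_t$. Let $c_t$ be the sum of $\varepsilon_j+\varepsilon_{j+1}$ over the run of idle iterations $j$ just before $t$. By (3.2), $\rho_k\le\alpha_t+c_t$ for $k=t$ and for every $k$ in that run. Hence
$$\|\rho\|\le\sqrt L\Big(\|\alpha\|+\sum_t c_t\Big)\le8\sqrt L\,D/\mu. \qquad∎$$

In (b), updating once every $L$ iterations leaves the exponent $k$ unchanged. As a bound that holds in all dimensions, (b) is sharp up to the constant 8.

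To see this, take the diagonal pattern, $F(x)=x$, $\mathcal A=\mathbb R^{n\times n}$ and $m_k=1$. Let $x_0$ have equal components, and let $B_0=(1+b)I$ with $b>0$ small, so that $D=b\sqrt n$. Each update multiplies $b$ by $1-1/n$, and each step multiplies the error by the current value of $b/(1+b)$. Given $k\ge L$, take $n=\lceil k/L\rceil+1$ and update at every $L$th iteration. The first $k$ ratios are then at least $D/(2e\sqrt n)\ge\frac{D}{10}\sqrt{L/k}$.

The treatment of idle iterations does not depend on the form of the update. At a minimizer, the characterization of Dennis and Moré [4] need only be checked when the matrix is updated.

**Theorem 4.4:** Let $J$ be positive definite, and let (1.2) generate $x_k\to x^*$ with $\eta_k\to0$. Suppose that the $B_k$ are any symmetric matrices with bounded inverses, and that $B_{k+1}=B_k$ for all $k$ outside an infinite set $U$. Then the convergence is superlinear if and only if
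$$\frac{|y_k-B_ks_k|}{|s_k|}\to0\quad\text{as }k\to\infty\text{ in }U. \tag{4.6}$$

**Proof.** We have $|s_k|=O(|g_k|)$, and (4.3) gives (3.1) with $\varepsilon_k\to0$. If (4.6) holds, then (4.4) shows that $\rho_t\to0$ in $U$. For any $k$, let $t$ be the first member of $U$ with $t\ge k$. Then $T_k=\dots=T_t$, and Lemma 3.3 gives
$$\rho_k\le\rho_t+4n\sup_{j\ge k}\varepsilon_j\to0 .$$
Conversely, superlinear convergence implies $|g_k|=O(|s_k|)$ and $|g_{k+1}|=o(|g_k|)$. Then (4.4) gives (4.6). ∎

For example, Byrd and Nocedal [3, Theorem 3.2] consider BFGS updates of a positive definite matrix by arbitrary pairs with $y_k^Ts_k>0$ and $\sum|y_k-Js_k|/|s_k|<\infty$. They prove that $B_k$ and $B_k^{-1}$ are bounded and that $|(B_k-J)s_k|/|s_k|\to0$. Apply this to the pairs with $k\in U$. It follows that (1.2), with $\eta_k\to0$ and such BFGS updates on any infinite set $U$, converges superlinearly whenever $J$ is positive definite and $\sum|x_k-x^*|^p<\infty$.

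Steihaug [14] allows an indefinite $J$, but requires all rows at every iteration. His more general condition [14, (3.35)] still asks each update to make progress proportional to the whole secant residual. Choosing the row with the largest residual gives such progress, by Lemma 2.1. A prescribed row need not give any, and Lemma 3.2 replaces this requirement.

Kolda, O'Leary and Nazareth [10] study skipped updates, and prove finite termination on quadratics with exact line searches. Gao and Goldfarb [7] update BFGS once per block of steps, and their superlinear analysis concerns the steps that enter the update. Theorems 4.2 and 4.4 control every step, including those never used in an update.

## 5. Schedules Without a Cover

If a schedule contains no cover, then some row $i$ is missed by all even iterations and some row $j$ is missed by all odd iterations. The residual can alternate between these two rows without being seen.

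**Theorem 5.1:** Let $J\in\mathcal C$ be positive definite, and let $H=J^{-1}$. Suppose that $i\notin I_k$ for all even $k$, that $j\notin I_k$ for all odd $k$, and that $H_{ij}\ne0$. Then for $F(x)=Jx$ there are $x_0\ne0$ and $B_0\in\mathcal C$, arbitrarily close to $0$ and $J$, such that every method (1.3) with exact steps gives
$$x_{k+2}=cx_k\quad\text{for all }k,\qquad\text{where }0<c<1 .$$

**Proof.** With exact steps,
$$g_{k+1}=y_k-B_ks_k=(I-JB_k^{-1})g_k .$$
It suffices to find $B$ for which $I-JB^{-1}$ maps $e_j$ to a small nonzero multiple of $e_i$, and $e_i$ to such a multiple of $e_j$, with multipliers of the same sign. Indeed, start with $B_0=B$ and $g_0$ parallel to $e_j$. Then $(y_k-Bs_k)_{I_k}=0$ for every $k$, so the matrix never changes.

Let $d>0$ be small. If $i=j$, take $B=J+de_ie_i^T$, for which the multiplier is $dH_{ii}/(1+dH_{ii})$.

If $i\ne j$, put $\alpha=dH_{ij}/H_{ii}$ and $\beta=dH_{ij}/H_{jj}$. Let $\sigma>1$ solve $\sigma^2-\sigma=\alpha\beta$, and take
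$$B=(\sigma+d)J-d\Big(\frac{e_ie_i^T}{H_{ii}}+\frac{e_je_j^T}{H_{jj}}\Big)\in\mathcal C .$$
Then $B\to J$ as $d\to0$. We have $BHe_j=\sigma e_j-\alpha e_i$ and $BHe_i=\sigma e_i-\beta e_j$, so $BH(\sigma e_j+\alpha e_i)=\sigma e_j$. This gives the first of the relations
$$(I-JB^{-1})e_j=-\frac\alpha\sigma e_i,\qquad (I-JB^{-1})e_i=-\frac\beta\sigma e_j ,$$
and the second follows in the same way. Here $c=\alpha\beta/\sigma^2=1-1/\sigma$. ∎

**Corollary 5.2:** Let $J\in\mathcal C$ be positive definite, and let $\eta_k\le\eta<1$ and $\eta_k\to0$. Say that a schedule *succeeds* if (1.2), (1.3) is locally superlinearly convergent for every $F$ that satisfies assumptions 1–3 with $F'(x^*)=J$.

(a) If $J^{-1}$ has no zero entry, a periodic schedule succeeds if and only if it contains a cover.

(b) For odd $n$, the cyclic sweep (1.5) succeeds.

(c) For even $n$, the cyclic sweep does not succeed if $J_{ij}\ne0$ for some pair with $i+j$ odd. It succeeds for every positive definite $J$ if one idle iteration is added to each sweep.

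**Proof.** Part (a) follows from Theorems 4.2 and 5.1. If the period is odd, every row that is visited is visited at both parities. This gives (b) and the last claim of (c).

For even $n$, the even iterations of (1.5) miss all even rows, and the odd iterations miss all odd rows. If $H_{ij}=0$ whenever $i+j$ is odd, then the same is true of $J$. Otherwise Theorem 5.1 applies. ∎

If the graph of $K$ is connected, the hypothesis in (a) holds for almost every $J\in\mathcal C$. The cofactors are polynomials on $\mathcal C$, and none vanishes at the identity minus a small positive multiple of the adjacency matrix.

The starting values in Theorem 5.1 are special. We now show that the failure need not disappear under perturbation.

**Theorem 5.3:** Let $n\ge4$ be even, and let $K$ consist of the diagonal and all pairs $(i,j)$ with $i+j$ odd. Use the cyclic sweep (1.5) with $\mathcal A=\mathbb R^{n\times n}$, $m_k=1$ and exact steps. There is a nonempty open set of positive definite $J\in\mathcal C$ with the following property. For $F(x)=Jx$, every neighborhood of $(0,J)$ in $\mathbb R^n\times\mathcal C$ contains a nonempty open set of starting values $(x_0,B_0)$ for which
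$$0<\inf_k\frac{|g_{k+1}|}{|g_k|}\le\sup_k\frac{|g_{k+1}|}{|g_k|}<1 .$$

**Proof.** *The rescaled iteration.* Write $B=J+\lambda E$. An iteration that uses row $i$ is
$$E_+=E-\frac{(Es)_i}{|s|^2}P_{\mathcal C}(e_is^T),\qquad s_+=\lambda(J+\lambda E_+)^{-1}Es. \tag{5.1}$$
Only the direction of $s$ matters, so we may drop the leading factor $\lambda$. Then (5.1) is smooth in $(\lambda,J)$, also at $\lambda=0$.

Put $N=n/2$, $c=1/N$ and $J_0=\operatorname{diag}(1,1,1/h,\dots,1/h)$, where $h>0$ will be chosen below. We use the variables
$$X=J_0^{-1/2}EJ_0^{-1/2},\qquad u=J_0^{1/2}s .$$
Call the indices with the parity of the current row $i$ the *current class*, and scale $u$ to have mean one on this class. Let $a$ be the diagonal of $X$, let $b$ be its off-diagonal part, and put $v=(a,u)$. One sweep defines a smooth map
$$(b,v)\mapsto\big(b+\beta(b,v),\,V(b,v)\big)$$
near the following *base point*: $\lambda=0$, $J=J_0$, $a=0$, $X_{ij}=c$ for $i+j$ odd, and $u$ is the indicator vector of the odd indices. For $\lambda=0$ and $J=J_0$, the new $u$ is $Xu$ up to scale. So at the base point $u$ is always the indicator of the current class, $(Xu)_i=0$, and $X$ does not change.

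*The linearization.* Perturb $v$ at the base point. An off-diagonal correction in (5.1) contains the product $(Es)_is_j$ with $j$ outside the current class. Both factors vanish at the base point, so $\partial_v\beta=0$ there.

Let $\zeta$ be the mean of $u$ outside the current class. To first order, $Xu$ has the entries $a_j+\zeta$ on the current class and $1$ elsewhere. Hence the linearized iteration depends on $v$ only through $(\zeta,a)$. It acts on these variables by
$$\zeta_+=\zeta+c\sum_{j\equiv i\ (2)}a_j,\qquad (a_i)_+=a_i-\gamma_i(a_i+\zeta), \tag{5.2}$$
with the other $a_j$ unchanged. The gains $\gamma_i=s_i^2/|s|^2$ are
$$\gamma_1=\gamma_2=\frac1{1+(N-1)h},\qquad \gamma_i=\frac h{1+(N-1)h}\quad(i\ge3).$$
Let $\Phi(h)$ be the product of the maps (5.2) over one sweep. The nonzero eigenvalues of $\partial_vV$ are those of $\Phi(h)$. We claim that they lie in the open unit disc for small $h>0$.

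For $h=0$, the variables $a_3,\dots,a_n$ are constant. The diagonal block of $\Phi(0)$ that belongs to $(\zeta,a_1,a_2)$ is
$$\begin{pmatrix}2c-1&c^2&c\\-1&0&0\\-1&-c&0\end{pmatrix},$$
with characteristic polynomial
$$z^3+(1-2c)z^2+(c+c^2)z-c^2 .$$
The absolute values of the last three coefficients add up to $1-c+2c^2$. For $c<\frac12$ this is less than one, so all roots lie in the open unit disc. For $c=\frac12$, a root with $|z|\ge1$ would satisfy $4|z|^3=|3z-1|$. This forces $z=-1$, which is not a root.

The remaining eigenvalue of $\Phi(0)$ is $1$, and it is semisimple with multiplicity $n-2$. To find its eigenvectors, let $a_3,\dots,a_n$ be arbitrary. Let $f_0$ and $f_1$ be $c$ times their sums over the odd and the even indices, respectively. Define $\zeta_0$ and $\zeta_1$ by
$$\zeta_0+\zeta_1=\frac{f_0+f_1}{c},\qquad \zeta_1-\zeta_0=\frac{f_0-f_1}{2-c},$$
and put $\zeta=\zeta_0$, $a_1=-\zeta_0$ and $a_2=-\zeta_1$. Under (5.2) with $h=0$, the value of $\zeta$ then alternates between $\zeta_0$ and $\zeta_1$, and $a$ is constant.

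The corresponding left eigenvectors are the coordinates $a_3,\dots,a_n$, and $\gamma_i=h+O(h^2)$ for $i\ge3$. By first order perturbation theory for a semisimple eigenvalue [9, II.2.3], the eigenvalues of $\Phi(h)$ near $1$ are $1-h\nu+o(h)$. Here $\nu$ runs through the eigenvalues of the map
$$a_i\mapsto a_i+\zeta_0\quad(i\ge3\text{ odd}),\qquad a_i\mapsto a_i+\zeta_1\quad(i\ge4\text{ even}).$$
This map has the eigenvalue $1$ on vectors with $f_0=f_1=0$, the eigenvalue $1/c$ on constant vectors, and the eigenvalue $1/(2-c)$ on the vector with alternating signs. These vectors span the space and the eigenvalues are positive, which proves the claim. We fix such an $h$.

*Attraction.* By the implicit function theorem, for $(b,\lambda,J)$ near the base values there is a smooth solution $v^*(b)$ of $V(b,v)=v$. During a sweep, the entry $E_{ii}$ changes only once, by $-(Es)_is_i/|s|^2$, and $s_i\ne0$ at that iteration. So at $v^*(b)$ all $n$ residuals $(Es)_i$ vanish, and $\beta(b,v^*(b))=0$.

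Put $d=v-v^*(b)$. Then $d=0$ implies $d_+=0$ and $b_+=b$. Since $\partial_v\beta=0$ at the base point, the derivative of $d_+$ with respect to $d$ is $\partial_vV$ there. In a suitable norm we therefore have
$$\|d_+\|\le\sigma\|d\|,\qquad \|b_+-b\|\le C\|d\|,\qquad \sigma<1,$$
in a neighborhood of the base point, uniformly for $(\lambda,J)$ near $(0,J_0)$. Every orbit that starts in a smaller neighborhood stays in this one.

Along such an orbit with $\lambda>0$, the ratio
$$|g_{k+1}|/|g_k|=\lambda|E_ks_k|/|B_ks_k|$$
lies between fixed positive multiples of $\lambda$. For small fixed $\lambda>0$, the corresponding values $B_0=J+\lambda E_0$ and $x_0=-J^{-1}B_0s_0$ form an open set. The scale of $s_0$ is arbitrary, and the theorem follows. ∎

We end with two examples that show the role of the hypotheses in Theorem 4.2.

*Definiteness cannot be dropped.* Let $n\ge2$, $(1,2)\in K$, $J=\operatorname{diag}(1,-1,1,\dots,1)$, $F(x)=Jx$ and $\varphi=\pi/n$. Let $B_0$ agree with $J$ except in the leading block, whose inverse is
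$$\begin{pmatrix}1-2\lambda\cos\varphi&\lambda\\ \lambda&-1\end{pmatrix},$$
with $\lambda>0$ small. Exact steps with this matrix are satisfied by
$$g_k=\lambda^k\big(\sin(k-1)\varphi,\ \sin(k-2)\varphi,\ 0,\dots,0\big)^T ,$$
and by any multiple of this sequence. Under (1.5) we have $(g_{k+1})_{I_k}=0$, so the matrix never changes. At a saddle point the cyclic sweep can thus be only linearly convergent, for odd $n$ as well.

*With inexact steps, the bound on the length of the covers cannot be dropped.* Let $n=2$, $F(x)=x$ and $B_0=(1-\lambda)^{-1}I$, with $\lambda>0$ small. Put
$$s_k=\lambda^k(\cos\varphi_k,\sin\varphi_k)^T,\qquad x_k=-\sum_{j\ge k}s_j .$$
Let $\varphi_k$ be nondecreasing and unbounded, with small increments that tend to zero, and let it take each positive multiple of $\pi/2$ twice in succession. Then (1.2) holds for $B_k=B_0$ with $\eta_k\to0$. Let $I_k$ be the set of zero components of $s_k$. The matrix never changes, and the convergence is only linear. Yet each row is used at infinitely many even and infinitely many odd iterations.

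For general nonperiodic schedules, we have proved only that admissibility is sufficient.
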